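# MONOTROPIC PROGRAMMING WITHOUT ORTHOGONALITY: FORTIFIED DESCENT FOR COUPLINGS OF FINITE HANDICAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dual pair of monotropic programs amounts to minimizing a sum of one-dimensional Fenchel gaps $f_j(x_j)+g_j(v_j)-x_jv_j$, with $x$ and $v$ confined to orthogonally complementary subspaces. Rockafellar derived the duality theorem for such pairs from a guarantee of descent along elementary vectors. We let $(x,v)$ range over an arbitrary subspace $L$ of $R^n\times R^n$, on which the sum need not be convex. A guarantee of elementary descent that is uniform over all closed proper convex $f_j$ holds if and only if a number $\mu$, the handicap of $L$, is finite. In that case, whenever the gap is finite and exceeds $(5+9\mu)n\varepsilon$, at most $2n+1$ interval feasibility tests produce an elementary direction that lowers it by more than $\varepsilon$. This gives a constructive duality theorem with a geometric rate, assuming only a feasible starting point. For the existence of such a direction the constant $(1+\mu)\dim L$ suffices, and examples with $\dim L=n$ require $\mu(n-1)$.

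## 1. INTRODUCTION

The theory of monotropic programming uses two kinds of structure. One is convexity in a single variable, and the other is the orthogonality of the primal and dual linear systems. Most later work has relaxed the first. Our subject is how far the second can be relaxed.

Let $f_1,\dots,f_n$ be closed proper convex functions on $R$, with conjugates $g_1,\dots,g_n$. Put $F(x)=\sum_j f_j(x_j)$ and $G(v)=\sum_j g_j(v_j)$. For a subspace $C$ of $R^n$, the classical problems are

$$\text{minimize } F(x) \text{ over } x\in C, \tag{P}$$

$$\text{maximize } -G(v) \text{ over } v\in C^\perp. \tag{D}$$

An *elementary vector* of a subspace is a nonzero vector of minimal support. Up to scalar multiples there are finitely many. The descent theorem of Rockafellar [18, §4] says that if $x$ is feasible and $F(x)>\inf(\mathrm P)+n\varepsilon$, then $F$ can be lowered by more than $\varepsilon$ along an elementary vector of $C$. His *fortified algorithm* finds that vector by testing whether a subspace meets a product of intervals. It yields a constructive proof that $\inf(\mathrm P)=\sup(\mathrm D)$ unless both problems are infeasible.

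To free these statements from orthogonality, put

$$\varphi_j(x_j,v_j)=f_j(x_j)+g_j(v_j)-x_jv_j\ge 0,\qquad \Phi(x,v)=\sum_{j=1}^n\varphi_j(x_j,v_j). \tag{1.1}$$

The function $\varphi_j$ vanishes exactly on the graph $\Gamma_j$ of $\partial f_j$. By a *coupling* we mean any subspace $L$ of $R^n\times R^n$, of any dimension. The problem to be studied is

$$\text{minimize } \Phi(w) \text{ over } w=(x,v)\in L. \tag{G}$$

A point $w\in L$ is *feasible* if $\Phi(w)<\infty$. For $L=C\times C^\perp$ we have $\Phi=F+G$, so (G) is (P) and (D) taken together. For other couplings $\Phi$ may be nonconvex. For example, let $L=\{(x,-Mx)\}$, and let $f_j(x_j)=c_jx_j$ for $x_j\ge0$ and $+\infty$ otherwise. Then $\Phi$ is the gap $x\cdot(c+Mx)$ of a general linear complementarity problem.

A vector $z\in L$ *gives $\varepsilon$-descent* from a feasible $w$ if $\Phi(w+tz)<\Phi(w)-\varepsilon$ for some $t>0$. We call $K\in[0,\infty)$ a *descent constant* for $L$ if, for every choice of the $f_j$, every feasible $w$ and every $\varepsilon>0$,

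$$\Phi(w)>K\varepsilon\ \Longrightarrow\ \text{some elementary vector of } L \text{ gives } \varepsilon\text{-descent from } w. \tag{1.2}$$

Write $t^\pm=\max\{\pm t,0\}$. For $y=(p,q)\in R^n\times R^n$ put

$$\pi^+(y)=\sum_j(p_jq_j)^+,\qquad \pi^-(y)=\sum_j(p_jq_j)^-.$$

The *handicap* of $L$ is

$$\mu=\mu(L)=\inf\{m\ge0\mid \pi^-(y)\le m\,\pi^+(y)\text{ for all } y\in L^\perp\}, \tag{1.3}$$

with $\mu=\infty$ if there is no such $m$. In the classical case $p\cdot q=0$ on $L^\perp$, so $\mu\le1$.

We prove in §2 and §3 that $L$ has a descent constant if and only if $\mu<\infty$. The sufficiency is constructive. It achieves $K=(5+9\mu)n$ with at most $2n+1$ of Rockafellar's interval tests per direction. Thus for finite $\mu$ the gap can be driven to zero geometrically from any feasible point, with no assumption of smoothness, interiority or attainment. In §4 we show that $(1+\mu)\dim L$ is also a descent constant. For couplings $C\times D$ we obtain a sharp inequality, from which the duality and descent theorems of [18] follow when $D=C^\perp$.

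The duality theorem has been extended to blocks of variables by Bertsekas [1], Boţ and Csetnek [4], and Borwein, Burachik and Yao [3], and to separable convex constraints by Tseng [19]. These results concern a convex program and its dual. Polynomial descent methods for (P) are known [5], [11], as is the use of sign-conforming decompositions to get a geometric rate (see for instance [9]). We claim no novelty for such rates in the orthogonal case.

The closest work on nonorthogonal couplings concerns linear complementarity. Cottle, Pang and Venkateswaran [6] showed that stationary points of the gap are solutions when $M$ is row sufficient, and Fukuda and Terlaky [8] gave a duality theory in terms of oriented matroids. The inequality in (1.3) is the $P_*(\kappa)$ condition of Kojima, Megiddo, Noma and Yoshise [12], written for a subspace and normalized differently. It governs the complexity of interior point methods; see [7], [13] for recent work. Sign conditions on two subspaces also occur in generalizations of Birch's theorem, where the relations $\Gamma_j$ are exponential [15]. As far as we know, neither the characterization of (1.2) nor the procedure of §3 appears in this literature, even for linear complementarity problems.

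Our counts are of interval tests and line searches. Each test is a linear feasibility problem, and as in [18] we assume that the $\varepsilon$-subgradient intervals are available. We make no claim about bit complexity or about speed relative to interior point methods.

## 2. COUPLINGS AND ELEMENTARY DIRECTIONS OF DESCENT

Two known facts about a subspace $S$ of $R^m$ will be used.

**Separation Theorem** ([16], [17, Theorem 22.6]). *If a product $Q$ of nonempty real intervals does not meet $S^\perp$, there is an elementary vector $z$ of $S$ with $y\cdot z<0$ for all $y\in Q$.*

**Decomposition Theorem** ([16, Theorem 1]). *Every $z\in S$ is a sum of at most $\dim S$ elementary vectors of $S$ that conform to $z$. This means that each of their nonzero components has the sign of the corresponding component of $z$.*

If the intervals are closed, then $Q$ is a polyhedron, and the conclusion of the Separation Theorem becomes $\sup_{y\in Q}y\cdot z<0$. By an *interval test* we mean a subroutine which, given such a closed $Q\subset R^n\times R^n$, returns either a point of $Q\cap L^\perp$ or an elementary vector $z$ of $L$ satisfying this inequality.

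It is convenient to move a given feasible point $w=(x,v)$ to the origin. The functions

$$a\mapsto f_j(x_j+a)-v_ja-x_jv_j,\qquad b\mapsto g_j(v_j+b)-x_jb$$

are again conjugate, and their gap function is $\varphi_j(x_j+a,v_j+b)$. In proofs we may therefore assume that

$$w=0,\qquad \gamma_j:=f_j(0)+g_j(0)<\infty,\qquad \gamma:=\sum_j\gamma_j=\Phi(0). \tag{2.1}$$

Directions will be written $z=(a,b)$, and vectors of $L^\perp$ will be written $y=(p,q)$.

We first show that a finite handicap is necessary.

**Proposition 1.** *If $L$ has a descent constant, then $\mu(L)<\infty$.*

*Proof.* Let $K$ be a descent constant. Let $E$ be the number of elementary vectors of $L$ up to scalar multiples, and put $c=(E+1)(2E+5)^2/2$. Fix $y=(p,q)\in L^\perp$. We choose the functions according to the sign of $p_jq_j$. Recall that a line $b=sa+h$ with $s>0$ is the graph of $\partial f$ for a quadratic $f$, whose gap function is $(sa+h-b)^2/2s$.

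If $p_jq_j<0$, let $\Gamma_j$ be the line $p_ja+q_jb=p_jq_j$. Then

$$\varphi_j(a,b)=\frac{(p_ja+q_jb+|p_jq_j|)^2}{2|p_jq_j|}\ge p_ja+q_jb+\tfrac12|p_jq_j|,$$

with equality at the origin.

If $p_j=0$, take $f_j=0$. If $q_j=0\ne p_j$, take $g_j=0$. In either case $\varphi_j$ is the indicator of a coordinate axis, and $\varphi_j(a,b)\ge p_ja+q_jb$.

If $p_jq_j>0$, consider the numbers $u=p_ja_j$ and $u'=q_jb_j$ as $(a,b)$ ranges over the elementary vectors of $L$. At most $E$ ratios $u'/u$ occur with $u\neq0$. Hence some $s\in\{1,\dots,E+1\}$ is at distance at least $1/2$ from all of them. For every elementary vector we then have $|u|\le2|su-u'|$, and so $|u+u'|\le(2s+3)|su-u'|$. Let $\Gamma_j$ be the line $q_jb=sp_ja$. At every elementary vector,

$$\varphi_j(a_j,b_j)=\frac{(su-u')^2}{2sp_jq_j}\ge\frac{(u+u')^2}{4c\,p_jq_j}\ge p_ja_j+q_jb_j-c\,p_jq_j .$$

With these choices $\Phi(0)=\pi^-(y)/2$. Adding the inequalities and using $y\cdot z=0$, we get $\Phi(z)\ge\Phi(0)-c\,\pi^+(y)$ for every elementary vector $z$ of $L$, whatever its length. By (1.2), $\Phi(0)\le K\varepsilon$ for all $\varepsilon>c\,\pi^+(y)$. Thus $\pi^-(y)\le2cK\,\pi^+(y)$, and $\mu\le2cK$. ∎

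There are many couplings of finite handicap. If $L=\{(x,-Mx)\}$, then $L^\perp=\{(M^Tq,q)\}$, and $\mu\le1+4\kappa$ is the definition of $M^T\in P_*(\kappa)$. By Väliaho's theorem [20], this holds for some $\kappa\ge0$ exactly when $M$ is sufficient in the sense of [6]. All positive semidefinite matrices qualify, and so do all matrices with positive principal minors.

When $x$ and $v$ are constrained separately, only the sign patterns of the orthogonal complement matter.

**Proposition 2.** *For subspaces $C$ and $D$ of $R^n$, one has $\mu(C\times D)<\infty$ if and only if every vector of $C^\perp$ has the same sign pattern as some vector of $D$.*

*Proof.* Here $L^\perp=C^\perp\times D^\perp$. Suppose that the pattern of some $p\in C^\perp$ does not occur in $D$. The vectors with this pattern form a product of intervals, so the Separation Theorem gives $q\in D^\perp$ with $v\cdot q<0$ for all of them. This forces $p_jq_j\le0$ for all $j$, and $p\cdot q<0$. Hence $\mu=\infty$.

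Conversely, assume the sign condition. Let $p\in C^\perp$ and $q\in D^\perp$, and take $v\in D$ with the pattern of $p$. Since $v\cdot q=0$, the inequality $\pi^-(p,q)>0$ implies $\pi^+(p,q)>0$. By finiteness there is an $m$ with $\pi^-(p,q)\le m\,\pi^+(p,q)$ whenever $p$ and $q$ are elementary. For conforming decompositions $p=\sum_k p^k$ and $q=\sum_l q^l$, we have $\pi^\pm(p,q)=\sum_{k,l}\pi^\pm(p^k,q^l)$. Therefore $\mu\le m$. ∎

For instance, let $C^\perp$ be spanned by $(1,1,1,1)$ and $(0,1,2,3)$, and let $D$ be spanned by $(1,1,1,1)$ and $(0,1,2,4)$. These planes have the same sign patterns. Their columns have different cross ratios, so no rescaling of coordinates carries $D$ to $C^\perp$.

## 3. A FORTIFIED ALGORITHM WITH WIDENED INTERVALS

Assume (2.1) and fix $\varepsilon>0$. Following Bertsekas and Mitter [2] and Rockafellar [18], we begin with the $\varepsilon$-subgradient sets

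$$I_j^0=\{p\mid f_j(0)+g_j(p)\le\varepsilon\},\qquad J_j^0=\{q\mid f_j(q)+g_j(0)\le\varepsilon\}.$$

Write $h(I,a)=\sup_{p\in I}pa$. By [17, §23], these sets are nonempty closed intervals, and

$$h(I_j^0,a)=\inf_{t>0}\frac{f_j(ta)-f_j(0)+\varepsilon}{t},\qquad h(J_j^0,b)=\inf_{t>0}\frac{g_j(tb)-g_j(0)+\varepsilon}{t}. \tag{3.1}$$

Fenchel's inequality $pq\le f_j(q)+g_j(p)$ gives

$$pq\le2\varepsilon-\gamma_j\qquad\text{for } p\in I_j^0,\ q\in J_j^0. \tag{3.2}$$

A direction $(a,b)$ obtained by testing these intervals lowers $F+G$. However, $\Phi$ also contains the terms $-a_jb_j$, and those with $a_jb_j<0$ may cancel the gain. We can pay for such a term by widening the two intervals by margins whose product is $\varepsilon$. The difficulty lies in choosing the ratio of the margins. The intervals may be unbounded, and then even a small widening can destroy every bound like (3.2). We shall read the ratios from the directions returned by earlier tests.

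Call $j$ *heavy* if $\gamma_j>3\varepsilon$, and *light* otherwise.

For heavy $j$ the margins can be fixed at once. By (3.2), $I_j^0$ and $J_j^0$ lie strictly on opposite sides of $0$. Let $p^0$ and $q^0$ be their points nearest to $0$, and put $m_j=-p^0q^0\ge\gamma_j-2\varepsilon>\varepsilon$. Define

$$I_j=I_j^0+|p^0|\sqrt{\varepsilon/m_j}\,[-1,1],\qquad J_j=J_j^0+|q^0|\sqrt{\varepsilon/m_j}\,[-1,1].$$

The two margins have product $\varepsilon$, and

$$-pq\ge(\sqrt{m_j}-\sqrt\varepsilon)^2\qquad\text{for } p\in I_j,\ q\in J_j. \tag{3.3}$$

These intervals will not be changed.

For light $j$, let $\bar I_j$ and $\bar J_j$ be the convex hulls of $I_j^0\cup\{0\}$ and $J_j^0\cup\{0\}$. By (3.2),

$$pq\le2\varepsilon\qquad\text{for } p\in\bar I_j,\ q\in\bar J_j. \tag{3.4}$$

Each light $j$ has two *corners* $k=(j,\sigma)$, where $\sigma=\pm1$. For such a corner and a direction $z=(a,b)$, put

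$$e_k=h(\bar I_j,\sigma),\qquad e_k'=h(\bar J_j,-\sigma),\qquad \alpha_k(z)=(\sigma a_j)^+,\qquad \beta_k(z)=(-\sigma b_j)^+.$$

Thus $e_k,e'_k\in[0,\infty]$, and $a_jb_j<0$ exactly when $\alpha_k(z)\beta_k(z)>0$ for a corner $k$ of $j$.

Each corner carries two counters $A_k$ and $B_k$, and is either *open* or *settled*. Its margins are

$$(\rho_k,\rho_k')=(0,0)\ \text{ if } k \text{ is open},\qquad (\rho_k,\rho_k')=(B_k,A_k)\ \text{ if } k \text{ is settled}.$$

The current intervals of a light index $j$ are

$$\begin{aligned}I_j&=\{p\mid \sigma p\le e_k+\rho_k\ \text{ for both corners } k=(j,\sigma)\},\\ J_j&=\{q\mid -\sigma q\le e_k'+\rho_k'\ \text{ for both corners } k=(j,\sigma)\}.\end{aligned}$$

With the convention $\infty\cdot0=0$, we have

$$h(I_j,a_j)+h(J_j,b_j)=\sum_{k=(j,\pm1)}\big[(e_k+\rho_k)\alpha_k(z)+(e_k'+\rho_k')\beta_k(z)\big]. \tag{3.5}$$

**Widening procedure.** Initially all corners are open and all counters are $0$.

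1. Apply the interval test to the current intervals. If it returns $y\in L^\perp$ with $p_j\in I_j$ and $q_j\in J_j$ for all $j$, stop.

2. Otherwise it returns an elementary vector $z=(a,b)$ of $L$ with
$$\sum_j\big[h(I_j,a_j)+h(J_j,b_j)\big]<0. \tag{3.6}$$
If $\alpha_k(z)\beta_k(z)=0$ for every open corner $k$, stop.

3. Otherwise let $\lambda>0$ be the least number such that
$$(A_k+\lambda\alpha_k(z))(B_k+\lambda\beta_k(z))=\varepsilon$$
for some open $k$. For every open $k$, add $\lambda\alpha_k(z)$ to $A_k$ and $\lambda\beta_k(z)$ to $B_k$. Declare settled the corners that now have $A_kB_k=\varepsilon$. Return to step 1.

At each test, open corners have $A_kB_k<\varepsilon$ and settled corners have $A_kB_k=\varepsilon$. The number $\lambda$ exists because at least one of the products in step 3 is unbounded in $\lambda$. Each pass through step 3 settles a corner, so there are at most $2n+1$ tests.

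**Proposition 3.** *If the procedure stops in step 2, then $z$ gives $\varepsilon$-descent.*

*Proof.* Every current interval contains the original one. If $a_jb_j<0$, then either $j$ is heavy or the corner of $j$ with $\alpha_k(z)\beta_k(z)>0$ is settled. In both cases the relevant endpoints have been moved outward by at least $\rho$ and $\rho'$, where $\rho\rho'=\varepsilon$. Since $\rho|a_j|+\rho'|b_j|\ge2\sqrt{\varepsilon|a_jb_j|}$, inequality (3.6) implies

$$\sum_j\Big[h(I_j^0,a_j)+h(J_j^0,b_j)+2\sqrt{\varepsilon(a_jb_j)^-}\Big]<0. \tag{3.7}$$

List the convex functions $f_j(ta_j)$, $g_j(tb_j)$ and $t^2(a_jb_j)^-$ as $\psi_1(t),\dots,\psi_{3n}(t)$, and let $\psi$ be their sum. By (3.1) and a direct calculation for the quadratics, the $3n$ terms in (3.7) are the numbers $\inf_{t>0}[\psi_i(t)-\psi_i(0)+\varepsilon]/t$. Hence there are $t_i>0$ with

$$\sum_i\frac{\psi_i(t_i)-\psi_i(0)+\varepsilon}{t_i}<0.$$

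Put $t=\min_i t_i$. Difference quotients of convex functions are nondecreasing, and $\varepsilon/t\le\sum_i\varepsilon/t_i$. It follows that $\psi(t)-\psi(0)+\varepsilon<0$. Finally, $\psi(0)=\Phi(0)$ and $\Phi(tz)\le\psi(t)$. ∎

The step length can therefore be found by a search on the convex function $\psi$, even though $\Phi$ may be nonconvex.

The other outcome is a certificate. Its proof uses the orthogonality of $y$ to all the directions that were rejected along the way.

**Proposition 4.** *If the procedure stops in step 1 with $y\in L^\perp$, then*

$$\pi^+(y)\le6n\varepsilon\qquad\text{and}\qquad \Phi(0)\le5n\varepsilon+\tfrac32\,\pi^-(y).$$

*Proof.* Counters and margins will denote their final values, and $\mathcal S$ will be the set of corners that are settled at the end. For $k=(j,\sigma)$ put

$$d_k=e_k-\sigma p_j,\qquad d_k'=e_k'+\sigma q_j .$$

Since $y$ passes the last test,

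$$d_k\ge-\rho_k,\qquad d_k'\ge-\rho_k'. \tag{3.8}$$

Consider an earlier test, which returned a vector $z$. Subtract $y\cdot z=0$ from (3.6), and use (3.5) for the light indices. The contributions to the resulting negative sum are as follows.

- A heavy index contributes a nonnegative amount, since its intervals never change.
- A corner already settled at that test contributes $(d_k+\rho_k)\alpha_k(z)+(d_k'+\rho_k')\beta_k(z)$, which is nonnegative by (3.8).
- A corner open at that test contributes $d_k\alpha_k(z)+d_k'\beta_k(z)$. This is nonnegative by (3.8) if $k\notin\mathcal S$.

Consequently

$$\sum_{k\in\mathcal S,\ k\text{ open at that test}}\big[d_k\alpha_k(z)+d_k'\beta_k(z)\big]<0.$$

Multiply by the number $\lambda$ chosen after that test, and add over all the earlier tests. Counters accumulate only while their corner is open, so

$$\sum_{k\in\mathcal S}(A_kd_k+B_kd_k')\le0. \tag{3.9}$$

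The terms here are finite, because an infinite endpoint must have coefficient $0$ in (3.6). By (3.8), each of the numbers $A_kd_k$ and $B_kd_k'$ is at least $-A_kB_k=-\varepsilon$. There are at most $4n$ of them, so (3.9) gives

$$\sum_{k\in\mathcal S}\big[(A_kd_k)^++(B_kd_k')^+\big]\le4n\varepsilon. \tag{3.10}$$

Now suppose $p_jq_j>0$. By (3.3), $j$ is light. Let $\sigma$ be the common sign of $p_j$ and $q_j$, and put $k=(j,\sigma)$ and $l=(j,-\sigma)$. Let $\bar p$ and $\bar q$ be the points of $\bar I_j$ and $\bar J_j$ nearest to $p_j$ and $q_j$. Then

$$0\le|p_j|-|\bar p|\le\rho_k,\qquad 0\le|q_j|-|\bar q|\le\rho_l'.$$

Using (3.4), we obtain

$$p_jq_j\le\bar p\bar q+\rho_k|q_j|+\rho_l'|p_j|\le2\varepsilon+\rho_k|q_j|+\rho_l'|p_j|.$$

Since $e_k'\ge0$ and $e_l\ge0$, we have $|q_j|\le d_k'$ and $|p_j|\le d_l$. Thus $\rho_k|q_j|$ is $0$ if $k\notin\mathcal S$, and is at most $B_kd_k'$ if $k\in\mathcal S$. Likewise $\rho_l'|p_j|$ is $0$ if $l\notin\mathcal S$, and is at most $A_ld_l$ if $l\in\mathcal S$. Summing over $j$ and using (3.10), we get $\pi^+(y)\le2n\varepsilon+4n\varepsilon$.

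For heavy $j$, (3.3) gives

$$\gamma_j\le2\varepsilon+m_j\le2\varepsilon+\Big(\sqrt{(p_jq_j)^-}+\sqrt\varepsilon\Big)^2\le5\varepsilon+\tfrac32(p_jq_j)^-.$$

The final bound holds trivially for light $j$. Summing gives the second assertion. ∎

By (1.3), the certificate implies $\Phi(0)\le(5+9\mu)n\varepsilon$. We have therefore proved the following.

**Theorem 1.** *Let $L$ have finite handicap $\mu$, let $w$ be feasible for (G), and let $\varepsilon>0$. If $\Phi(w)>(5+9\mu)n\varepsilon$, the widening procedure returns, after at most $2n+1$ interval tests, an elementary vector of $L$ that gives $\varepsilon$-descent from $w$.*

For $L=C\times D$ one test is enough, since every elementary vector has the form $(a,0)$ or $(0,b)$.

Together with Propositions 1 and 2, Theorem 1 determines the scope of fortified descent.

**Theorem 2.** *A subspace $L$ of $R^n\times R^n$ has a descent constant if and only if $\mu(L)<\infty$. In particular, $C\times D$ has one if and only if every sign pattern of $C^\perp$ occurs in $D$.*

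Iterating the procedure gives the constructive duality theorem.

**Theorem 3.** *Let $L$ have finite handicap $\mu$, put $K=(5+9\mu)n$, and let $w^0$ be feasible for (G). Then*

$$\inf_{(x,v)\in L}\{F(x)+G(v)-x\cdot v\}=0.$$

*For $0<\delta<\Phi(w^0)$, a feasible point with $\Phi\le\delta$ is reached from $w^0$ in at most*

$$\big\lceil (K+1)\ln(\Phi(w^0)/\delta)\big\rceil$$

*elementary steps. Each step uses at most $2n+1$ interval tests and one convex line search.*

*Proof.* At a point $w$ with $\Phi(w)>0$, apply Theorem 1 with $\varepsilon=\Phi(w)/(K+1)$. The gap is multiplied by less than $1-1/(K+1)$. ∎

The procedure itself does not use the value of $\mu$. If $\mu$ is unknown, work in phases $i=1,2,\dots$ with $\varepsilon_i=2^{-i}\Phi(w^0)$, ending a phase when the procedure stops in step 1. Phase $i$ begins with $\Phi\le2K\varepsilon_i$, contains fewer than $2K$ descent steps, and ends with $\Phi\le K\varepsilon_i$. Hence $\lceil\log_2(K\Phi(w^0)/\delta)\rceil$ phases suffice.

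## 4. MONOTONE CURVES AND THE SIZE OF THE DESCENT CONSTANT

If we ask only that a good elementary direction exist, the constant can be lowered to nearly its best value. The method is to find a point of $L$ at which every $\varphi_j$ has dropped by a prescribed factor, and then to decompose the displacement.

By a *monotone curve* we mean a subset of $R^2$ that is totally ordered coordinatewise and meets every line $a+b=\tau$. Its point $(a(\tau),b(\tau))$ on that line is unique, and both coordinates are nondecreasing and continuous in $\tau$. Such a curve meets every line of negative slope. The graphs $\Gamma_j$ are monotone curves ([17, §24]); the use of such curves in this subject goes back to Minty [14].

The curves constructed next play the role that the hyperbolas of a central path play in interior point methods.

**Proposition 5.** *Let $f$ and $g$ be conjugate closed proper convex functions on $R$, with gap function $\varphi$. Suppose $\gamma_0=\varphi(0,0)<\infty$, and let $0<\theta<1$. There is a monotone curve $\Lambda$ that meets both coordinate axes and satisfies*

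$$\varphi(a,b)\le(1-\theta)^2\gamma_0\quad\text{and}\quad ab\ge-\theta^2\gamma_0\qquad\text{for all }(a,b)\in\Lambda.$$

*Proof.* Let $\Gamma$ be the graph of $\partial f$. If $\gamma_0=0$, take $\Lambda=\Gamma$. Otherwise put $\ell=(1-\theta)^2\gamma_0\in(0,\gamma_0)$. After a reflection in the origin, if necessary, $\Gamma$ meets the line $a+b=0$ at a point with $a<0$.

For $(A,B)\in\Gamma$ we have the identity

$$\varphi(a,b)=[f(a)-f(A)-B(a-A)]+[g(b)-g(B)-A(b-B)]+(a-A)(B-b). \tag{4.1}$$

Both brackets are nonnegative convex functions, vanishing at $A$ and $B$ respectively. Hence on the quadrant $a\ge A$, $b\le B$, the function $\varphi$ does not decrease when we move southeast, that is, when $a$ increases and $b$ decreases.

On a line $a+b=\tau$, the set where $\varphi\le\ell$ is closed and contains the point $(A,B)$ of $\Gamma$. It is bounded, since (4.1) gives $\varphi\ge(a-A)^2$ on the line. Take its point with largest $a$, and let $\Lambda$ consist of these points for all $\tau$. We claim that

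$$\varphi(a',b')>\ell\qquad\text{whenever }(a,b)\in\Lambda,\ a'>a,\ b'<b. \tag{4.2}$$

Otherwise the monotonicity just noted would give $\varphi(a+s,b-s)\le\varphi(a',b')\le\ell$ for small $s>0$, contrary to the choice of $(a,b)$. By (4.2), $\Lambda$ is a monotone curve.

Since $\varphi(0,0)>\ell$, the same monotonicity shows that the point of $\Lambda$ with $\tau=0$ has $a<0<b$. By conjugacy $\inf_a\varphi(a,0)=g(0)+\inf f=0$, so some point $(a_0,0)$ has $\varphi\le\ell$. The point of $\Lambda$ with $\tau=a_0$ then has $b\le0$. Similarly $\inf_b\varphi(0,b)=0$, so $\Lambda$ has a point with $a\ge0$. By continuity, $\Lambda$ meets both axes.

Suppose finally that $(a,b)\in\Lambda$ and $ab<-\theta^2\gamma_0$. As $\Lambda$ meets the open second quadrant, it misses the open fourth quadrant, so $a<0<b$. By (4.2), $\varphi(ta,tb)>\ell$ for every real $t<1$. The line through $0$ and $(a,b)$ therefore meets $\Gamma$ at a point $(A,B)=t^*(a,b)$ with $t^*\ge1$. Choose $t\in(0,1)$ with $t^2ab=-\theta^2\gamma_0$, and put $s=t/t^*\in(0,1)$. Convexity of $f$ and $g$, together with $f(A)+g(B)=AB$, gives

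$$\varphi(ta,tb)=\varphi(sA,sB)\le(1-s)\gamma_0+sAB-s^2AB=(1-s)\Big(1-\frac{\theta^2}{s}\Big)\gamma_0\le\ell .$$

The last step uses $s+\theta^2/s\ge2\theta$. This is a contradiction. ∎

The next step transfers the inequality (1.3) from $L^\perp$ to a suitable point of $L$. We use Kakutani's theorem [10]: a multifunction from a nonempty compact convex subset of a Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

**Proposition 6.** *Let $L$ have finite handicap $\mu$, and let $\Lambda_1,\dots,\Lambda_n$ be monotone curves, each meeting both axes. There is a $z=(a,b)\in L$ with $(a_j,b_j)\in\Lambda_j$ for all $j$ and $\pi^+(z)\le\mu\,\pi^-(z)$.*

*Proof.* Choose $r>0$ so that each $\Lambda_j$ meets each axis within distance $r$ of the origin. Comparison with these two points gives the following facts about the point $(a,b)\in\Lambda_j$ with parameter $\tau$.

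- If $ab<0$, then $|a|,|b|\le r$.
- If $\tau\ge r$, then $a,b\ge0$.
- If $\tau\le-r$, then $a,b\le0$.

For $\tau\in R^n$, let $z(\tau)$ be the vector whose $j$th pair is the point of $\Lambda_j$ with parameter $\tau_j$. By the first fact, $\pi^-(z(\tau))\le nr^2$.

Fix $T\ge r$, and let $Y$ be the closed Euclidean ball of radius $T$ about $0$ in $L^\perp$. For $y\in Y$, let $S_j(y)$ be the set of $\tau_j\in[-2T,2T]$ whose point $(a,b)\in\Lambda_j$ satisfies

$$|p_j|a+|q_j|b=2(p_j^+q_j^+-p_j^-q_j^-),\qquad ab\le(p_jq_j)^+. \tag{4.3}$$

The graph of $S_j$ is closed. Its values are intervals, because the left side of the equation is nondecreasing in $\tau_j$, as is $a^+b^+$, while $a^-b^-$ is nonincreasing.

The values are also nonempty. If $p_j=q_j=0$, take $\tau_j=0$. Otherwise, the left side of the equation is at least $2T\min\{|p_j|,|q_j|\}\ge2|p_jq_j|$ at $\tau_j=2T$, and at most $-2|p_jq_j|$ at $\tau_j=-2T$. So the equation has a solution. When $p_jq_j\ne0$, this solution satisfies the inequality because $4|p_jq_j|ab\le(|p_j|a+|q_j|b)^2$. When exactly one of $p_j,q_j$ vanishes, it has $ab=0$.

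Apply Kakutani's theorem on $[-2T,2T]^n\times Y$ to

$$(\tau,y)\mapsto\Big(\prod_jS_j(y)\Big)\times\operatorname*{argmin}_{y'\in Y}\ y'\cdot z(\tau).$$

We get $y\in Y$ and $z=z(\tau)$ satisfying (4.3) for all $j$, with $y\cdot z=-T\operatorname{dist}(z,L)$.

If $p_jq_j>0$, then (4.3) gives $p_ja_j+q_jb_j=2p_jq_j$. Otherwise it gives $|p_ja_j|=|q_jb_j|=\sqrt{(p_jq_j)^-(a_jb_j)^-}$. By the Cauchy–Schwarz inequality and (1.3),

$$0\ge-T\operatorname{dist}(z,L)=y\cdot z\ge2\pi^+(y)-2\sqrt{\mu\,\pi^+(y)\,\pi^-(z)} .$$

Hence $\pi^+(y)\le\mu\,\pi^-(z)$. Since $\pi^+(z)\le\pi^+(y)$ by (4.3), we conclude that

$$\pi^+(z)\le\mu\,\pi^-(z)\le\mu nr^2,\qquad \operatorname{dist}(z,L)\le2\mu nr^2/T. \tag{4.4}$$

Let $T\to\infty$ along a sequence for which every $\tau_j$ converges in $[-\infty,\infty]$. If $\tau_j$ has a finite limit, let $Q_j$ consist of the corresponding point of $\Lambda_j$. If $\tau_j\to+\infty$, then $\Lambda_j$ has no point with both coordinates positive, since otherwise $a_jb_j\to\infty$, contrary to (4.4). The part of $\Lambda_j$ with parameter at least $r$ is then a closed half-line in an axis, and we call it $Q_j$. Define $Q_j$ symmetrically if $\tau_j\to-\infty$.

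The polyhedron $Q=\prod_jQ_j$ is at distance $0$ from $L$. Since $Q+L$ is a polyhedron and hence closed, $Q$ meets $L$. At every point of $Q$, the values of $\pi^+$ and $\pi^-$ equal their limits along the sequence. By (4.4), any point of $Q\cap L$ has the required properties. ∎

**Theorem 4.** *Let $L$ have finite handicap $\mu$, let $w$ be feasible for (G), and let $\varepsilon,\varepsilon'\ge0$.*

*(a) If no elementary vector of $L$ gives $\varepsilon$-descent from $w$, then*

$$\Phi(w)\le(1+\mu)(\dim L)\,\varepsilon .$$

*(b) Suppose $L=C\times D$. If no elementary vector $(a,0)$ gives $\varepsilon$-descent from $w$, and no elementary vector $(0,b)$ gives $\varepsilon'$-descent from $w$, then*

$$\Phi(w)\le\max\{1,\mu\}\,(\varepsilon\dim C+\varepsilon'\dim D).$$

*Proof.* Assume (2.1) and let $0<\theta<1$. Propositions 5 and 6 give $z=(a,b)\in L$ with

$$\Phi(z)\le(1-\theta)^2\gamma,\qquad \pi^-(z)\le\theta^2\gamma,\qquad \pi^+(z)\le\mu\,\pi^-(z). \tag{4.5}$$

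Write $z=\sum_iz^i$, where $z^i=(a^i,b^i)$, as in the Decomposition Theorem. For each $j$ we have $a_j^i=t_ia_j$ with $t_i\ge0$ and $\sum_it_i=1$, or else $a_j$ and all the $a_j^i$ vanish. Convexity therefore gives $\sum_i[f_j(a_j^i)-f_j(0)]\le f_j(a_j)-f_j(0)$, and likewise for $g_j$. Thus

$$\sum_i\big[F(a^i)+G(b^i)-\gamma\big]\le F(a)+G(b)-\gamma=\Phi(z)+\pi^+(z)-\pi^-(z)-\gamma. \tag{4.6}$$

Conformity also gives $\sum_i\pi^-(z^i)\le\pi^-(z)$.

In case (a), we have $\gamma-\varepsilon\le\Phi(z^i)\le F(a^i)+G(b^i)+\pi^-(z^i)$ for each $i$. Summing and using (4.5) and (4.6), we obtain

$$-\varepsilon\dim L\le\Phi(z)+\pi^+(z)-\gamma\le-\big[2\theta-(1+\mu)\theta^2\big]\gamma .$$

Let $\theta$ tend to $1/(1+\mu)$.

In case (b), decompose $a$ in $C$ and $b$ in $D$ separately. Then $\Phi(z^i)=F(a^i)+G(b^i)$ for each $i$. With $\bar\mu=\max\{1,\mu\}$, relations (4.5) and (4.6) give

$$-(\varepsilon\dim C+\varepsilon'\dim D)\le\Phi(z)+(\bar\mu-1)\pi^-(z)-\gamma\le-\big[2\theta-\bar\mu\theta^2\big]\gamma .$$

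Let $\theta$ tend to $1/\bar\mu$. ∎

Equality can hold in (b) for every $n\ge2$ and every value of the handicap that is at least $1$. Given $m\ge1$, take

$$C=\Big\{x\ \Big|\ \sum_{j<n}x_j+m(n-1)x_n=0\Big\},\qquad D=\Big\{v\ \Big|\ v_j=\frac{v_n}{n-1}\text{ for } j<n\Big\}.$$

On $C^\perp\times D^\perp$, the products $s_j=p_jq_j$ are arbitrary for $j<n$, and $s_n=-m\sum_{j<n}s_j$. If $s_n\ge0$, then $\pi^-\le\pi^+$. If $s_n<0$, then $\pi^-\le m\pi^+$, with equality when $s_j\ge0$ for all $j<n$. Hence $\mu=m$.

For $j<n$, let $f_j$ be the indicator of $[0,1]$, so that $g_j(b)=b^+$. Let $f_n(a)=1+a$ for $a\ge-1$, so that $g_n(b)=-b$ for $b\le1$, both functions being $+\infty$ elsewhere. Then $\Phi(0)=1$. Along $D$ the gap is at least $1-v_n+v_n^+\ge1$, so we may take $\varepsilon'=0$. An elementary vector of $C$ has two nonzero components, and it can lower the gap by at most $\varepsilon=1/(m(n-1))$. This gives equality in (b).

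In particular, for every $\mu\ge1$ and $n\ge2$, the least constant that serves all $n$-dimensional couplings in $R^n\times R^n$ of handicap $\mu$ lies between

$$\mu(n-1)\qquad\text{and}\qquad(\mu+1)n .$$

So for $\mu\ge1$ the constructive bound of Theorem 1 is also best possible up to an absolute factor.

We return finally to the case $D=C^\perp$, where $\mu\le1$. If (P) and (D) are both feasible, Theorem 3 gives $\inf(\mathrm P)=\sup(\mathrm D)$. Suppose also that no elementary vector of $C$ lowers $F$ by more than $\varepsilon$ from a feasible $x$. Apply Theorem 4(b) at $(x,v)$, where $v$ is $\varepsilon'$-optimal for (D), and let $\varepsilon'\to0$. The result is

$$F(x)\le\inf(\mathrm P)+\varepsilon\dim C\le\inf(\mathrm P)+n\varepsilon .$$

If (P) is feasible and (D) is not, the argument of [18] applies directly. The product of the intervals $\partial_\varepsilon f_j(x_j)$ lies in the domain of $G$, and so misses $C^\perp$. Separation and the step-length argument of Proposition 3 then give elementary $\varepsilon$-descent for every $\varepsilon>0$, whence $\inf(\mathrm P)=-\infty$. The case where only (D) is feasible is symmetric. Rockafellar's duality and descent theorems are thus recovered in full.
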